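# Asymptotic Complexities of Languages Read in Different Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic complexity of a language is the smallest loss per letter with which its words can be predicted on-line. It depends on the loss function, and also on the order in which the letters are revealed. This paper describes the tuples of complexities that one language can have with respect to finitely many weakly mixable games and finitely many reading orders, provided no two of the orders share a subsequence of linear length. Letter frequencies and Shannon entropy are then the only links between the orders. For alphabets of three or more letters the condition on common subsequences is necessary as well as sufficient. The binary alphabet is an exception: the same description can hold for two orders that agree on half of the positions, and one half is the largest possible fraction.

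## 1 Introduction

A word is chosen from a known language $L$ and revealed one letter at a time. A learner predicts each letter before seeing it and pays according to a loss function. The best loss per letter that the learner can guarantee on long words is the *asymptotic complexity* of $L$.

Kalnishkan, Vyugin, and Vovk [KVV14] introduced this notion and asked how it varies with the loss function. For weakly mixable games they showed that the tuples of complexities fill a lattice closure of a convex set built from generalised entropies. This generalises the relation between predictability and dimension found by Fortnow and Lutz [FL05].

In that work all learners read from left to right. Suppose instead that a second learner reads from right to left, and a third follows some other permutation of the positions. Under logarithmic loss nothing changes, because logarithmic complexity only counts words. Under other losses the three may find the same language unequally hard. We ask how much the complexities in some orders tell us about the complexities in the others, and how this depends on the orders.

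Two quantities are the same for all learners: the frequencies of the letters and, by the chain rule, Shannon entropy. They confine the tuples of complexities to a closure of a set that we call the *joint entropy hull*. We prove that the whole closure is attained whenever the longest common subsequence of any two of the orders has length $o(n)$. The number of orders is arbitrary, and they need have no other structure. With at least three letters the converse holds too.

The closest earlier work on reading orders concerns the scanning of random fields, studied by Merhav and Weissman [MW03]. Cohen, Merhav, and Weissman [CMW07, Section 4] used the invariance of Shannon entropy to bound the difference between the optimal losses of two scans of a binary field. Their bound is twice the error of the best uniform approximation of the generalised entropy by an affine function of Shannon entropy. The easy inclusion in our theorem rests on their observation. Our contribution is to realise all admissible tuples in prescribed orders, and to determine for which orders this is possible. The effect of order has also been studied for mistake bounds [BKM97] and, under logarithmic loss, for computationally bounded learners [FQJ+26]. We impose no computational restrictions, and we consider languages of finite words.

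Sections 2 and 3 contain the definitions. The results are stated and discussed in Section 4 and proved in Section 5. The main tool is the checksum lemma of Section 5.2. Section 6 gives an application to stationary random fields, and the appendices contain two auxiliary proofs.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. The alphabet $\Omega=\{0,\dots,M-1\}$ has $M\ge2$ letters, and $\mathbb P_M$ is the simplex of distributions on it. For $M=2$ we identify a distribution with the probability of 1. Convergence of measures means weak convergence.

### 2.1 Games and Entropies

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ has a compact prediction space $\Gamma$ and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. A prediction is *finite* if all its losses are finite. Finite predictions are assumed to be dense in $\Gamma$.

The game is *weakly mixable* if for all finite $\gamma_1,\gamma_2$ and all $\theta\in[0,1]$ there is $\gamma$ such that
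$$\lambda(\omega,\gamma)\le\theta\lambda(\omega,\gamma_1)+(1-\theta)\lambda(\omega,\gamma_2)\qquad\text{for all }\omega .$$
This is equivalent to the usual definition by [KV08, Theorem 7].

The *generalised entropy* of the game is
$$H(p)=\min_{\gamma\in\Gamma}\sum_\omega p(\omega)\lambda(\omega,\gamma),\qquad p\in\mathbb P_M,$$
where $0\cdot\infty=0$. It is continuous, and it equals the infimum of the same sum over finite predictions [KVV14, Section 2.2 and Proposition 10].

The *logarithmic game* has $\Gamma=\mathbb P_M$ and $\lambda(\omega,\gamma)=-\log\gamma(\omega)$. Its entropy is Shannon entropy, which we denote by $S$. It is strictly concave. The binary *absolute-loss game* has $\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=|\omega-\gamma|$.

### 2.2 Asymptotic Complexities

A *strategy* is a map $\mathfrak A:\Omega^*\to\Gamma$, and $\mathrm{Loss}_{\mathfrak A}(x)=\sum_i\lambda(x_i,\mathfrak A(x_1\dots x_{i-1}))$. The *value* of a nonempty set $B\subseteq\Omega^n$ is
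$$V(B)=\inf_{\mathfrak A}\max_{x\in B}\mathrm{Loss}_{\mathfrak A}(x).$$

A *language* is an infinite set $L\subseteq\Omega^*$. Put $L_n=L\cap\Omega^n$. The *upper* and *lower asymptotic complexities* of $L$ are
$$\overline{\mathrm{AC}}(L)=\inf_{\mathfrak A}\limsup_n\max_{x\in L_n}\frac{\mathrm{Loss}_{\mathfrak A}(x)}n,\qquad
\underline{\mathrm{AC}}(L)=\inf_{\mathfrak A}\liminf_n\max_{x\in L_n}\frac{\mathrm{Loss}_{\mathfrak A}(x)}n,$$
where $n$ runs over the lengths with $L_n\ne\varnothing$. A subscript $k$ on $H$, $V$, or $\mathrm{AC}$ refers to a game $\mathfrak G_k$.

### 2.3 Closures

Maxima and minima of vectors are taken componentwise. The *upper $\le$-closure* of a set $\mathcal H\subseteq\mathbb R^D$ is the smallest superset $\mathcal U$ closed under $\max$. The *$\le$-closure* is the smallest superset closed under both $\max$ and $\min$.

The set $\mathcal U$ consists of the maxima of $D$ points of $\mathcal H$, so it is compact if $\mathcal H$ is. The $\le$-closure consists of the minima of $D$ points of $\mathcal U$ [KVV14, Lemma 14 and Corollary 18].

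## 3 Reading Orders

### 3.1 Rearrangements

A *rearrangement* $\sigma$ specifies a linear order $\prec$ on $[n]$ for every $n$. The word $\sigma x$ lists the letters of $x$ in this order, and $\sigma L=\{\sigma x\mid x\in L\}$. For sets of positions, $P\prec Q$ means that every element of $P$ precedes every element of $Q$.

Take rearrangements $\sigma_1,\dots,\sigma_r$, $r\ge2$, with orders $\prec_1,\dots,\prec_r$. We call a learner who follows $\prec_a$ *reader $a$*. Let $\ell_{ab}(n)$ be the largest size of a subset of $[n]$ on which $\prec_a$ and $\prec_b$ agree. This is the length of the longest common subsequence of the two permutations, and $n-\ell_{ab}(n)$ is their Ulam distance. Put $\ell(n)=\max_{a\ne b}\ell_{ab}(n)$.

The rearrangements are *separated* if
$$\liminf_{n\to\infty}\ell(n)/n=0 .$$
The lower limit appears because a language may omit lengths.

### 3.2 Forecast Laws and the Joint Entropy Hull

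Let $X$ be a random word of length $n$. The *forecast* $\pi_i^a\in\mathbb P_M$ is the conditional distribution of $X_i$ given the letters $X_j$ with $j\prec_a i$. The *forecast law* $\mu_a(X)$ is the distribution of $\pi^a_J$, where $J$ is uniform on $[n]$ and independent of $X$. It is a probability measure on $\mathbb P_M$.

Call a tuple $(\mu_1,\dots,\mu_r)$ of probability measures on $\mathbb P_M$ *balanced* if neither the barycentre $\int u\,d\mu_a(u)$ nor the number $\int S\,d\mu_a$ depends on $a$. We call this number the *entropy* of the tuple.

The forecast laws of a random word are balanced. Their barycentre is the distribution of $X_J$, and by the chain rule $n\int S\,d\mu_a(X)$ is the Shannon entropy of $X$.

The *joint entropy hull* of games $\mathfrak G_1,\dots,\mathfrak G_K$ is
$$\mathcal H=\Big\{\Big(\int H_k\,d\mu_a\Big)_{k\in[K],\,a\in[r]}\ \Big|\ (\mu_1,\dots,\mu_r)\text{ is balanced}\Big\}\subseteq\mathbb R^{Kr}.$$
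It is compact and convex, and it does not depend on the rearrangements. By Carathéodory's theorem, each $\mu_a$ can be replaced by a finitely supported measure with the same integrals of any finitely many continuous functions. Thus every point of $\mathcal H$ comes from a finitely supported balanced tuple, and such tuples are dense among all balanced tuples.

### 3.3 Values and Complexities

The following lemma collects standard consequences of convexity. Its proof is in Appendix A.

**Lemma 1.** *Let the game be weakly mixable.*

1. *For nonempty $B\subseteq\Omega^n$ we have $V(\sigma_aB)=n\max_X\int H\,d\mu_a(X)$, where $X$ ranges over random words with values in $B$.*
2. *For every language, $\overline{\mathrm{AC}}(L)=\limsup_n V(L_n)/n$ and $\underline{\mathrm{AC}}(L)=\liminf_n V(L_n)/n$.*
3. *For fixed $D$ we have $V(B_1\cup\dots\cup B_D)=\max_jV(B_j)+o(n)$, uniformly over nonempty $B_1,\dots,B_D\subseteq\Omega^n$.*

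In particular, the logarithmic game has $V(B)=\log|B|$.

## 4 The Main Result and Discussion

### 4.1 The Main Theorem

Given games $\mathfrak G_1,\dots,\mathfrak G_K$, let $\overline{\mathcal R}$ be the set of tuples $\big(\overline{\mathrm{AC}}_k(\sigma_aL)\big)_{k,a}$ as $L$ ranges over all languages. Define $\underline{\mathcal R}$ in the same way from lower complexities.

Call $\sigma_1,\dots,\sigma_r$ *decoupled* if, for every finite collection of weakly mixable games on $\Omega$, the set $\overline{\mathcal R}$ equals the upper $\le$-closure of $\mathcal H$ and the set $\underline{\mathcal R}$ equals its $\le$-closure.

**Theorem 2.** *Let $\sigma_1,\dots,\sigma_r$ be rearrangements, $r\ge2$.*

1. *For all weakly mixable games, $\overline{\mathcal R}$ is contained in the upper $\le$-closure of $\mathcal H$, and $\underline{\mathcal R}$ is contained in its $\le$-closure.*
2. *If the rearrangements are separated, they are decoupled.*
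3. *If $M\ge3$ and the rearrangements are decoupled, they are separated.*

The restriction on $M$ in Part 3 cannot be dropped.

**Theorem 3.** *Let $M=2$ and $r=2$. Every decoupled pair of rearrangements satisfies $\liminf_n\ell(n)/n\le1/2$. There is a decoupled pair with $\ell(n)/n\to1/2$.*

We do not obtain an exact criterion for decoupling over two letters.

### 4.2 Examples

The identity and reversal are separated, since $\ell(n)=1$. So are any fixed number of independent uniformly random rearrangements, for which $\ell(n)=O(\sqrt n)$ almost surely.

Separation does not require moving letters far. Cut $[n]$ into windows of length $k(n)$ and reverse each window. This rearrangement is separated from the identity whenever $k(n)\to\infty$, however slowly.

For familiar games the answer is explicit.

**Corollary 4.** *Let $M=2$ and let $\sigma_1,\dots,\sigma_r$ be separated. Let $y$ be the logarithmic complexity of $L$ and $z_a$ the absolute-loss complexity of $\sigma_aL$, all upper or all lower. The possible tuples $(y,z_1,\dots,z_r)$ are exactly those satisfying*
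$$0\le z_a\le\tfrac12,\qquad 2z_a\le y\le S(z_a),\qquad a=1,\dots,r .$$

*Proof.* The convex hull of the points $(S(p),\min(p,1-p))$ is given by $0\le z\le 1/2$ and $2z\le y\le S(z)$. Each of its points comes from a measure symmetric about $1/2$, and all such measures have the same barycentre. The displayed set is therefore a coordinate projection of $\mathcal H$. It is closed under $\max$ and $\min$, because $2z$ and $S(z)$ increase on $[0,1/2]$. Projections commute with closures, so Theorem 2 applies. □

Thus the inequalities of [FL05], written once for each reader, are the only relations among these quantities.

Theorem 2 concerns orders at nearly maximal Ulam distance. The other end of the scale has an equally simple meaning, proved in Appendix B.

**Proposition 5.** *Two rearrangements give the same complexities for all languages and all weakly mixable games if and only if $\ell(n)/n\to1$.*

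## 5 Proof of the Main Theorem

Section 5.1 proves Part 1 of Theorem 2, Sections 5.2 and 5.3 prove Part 2, and Section 5.4 proves Part 3. Section 5.5 proves Theorem 3 with the same tools.

### 5.1 Bounds for the Tuples of Complexities

Let $\mathcal U$ be the upper $\le$-closure of $\mathcal H$. For nonempty $B\subseteq\Omega^n$ put
$$v(B)=\big(V_k(\sigma_aB)/n\big)_{k,a}.$$
Every random word $X$ in $B$ gives a point $\big(\int H_k\,d\mu_a(X)\big)_{k,a}$ of $\mathcal H$. By Lemma 1 these points are at most $v(B)$, and each coordinate of $v(B)$ is attained by one of them. Hence $v(B)\in\mathcal U$.

The upper and lower tuples of a language $L$ are the componentwise upper and lower limits of $v(L_n)$. The first is a maximum of $Kr$ limit points of this sequence, and the second is a minimum of $Kr$ limit points. All limit points lie in the compact set $\mathcal U$. Part 1 follows.

### 5.2 Checksum Lemma

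We first explain the purpose of the lemma. Take a balanced tuple with barycentre $p$ and entropy $h$, and draw the letters independently from $p$. Hints of $S(p)-h$ bits per letter can give reader $a$ the forecast law $\mu_a$. With one reader we could fix the hints and keep the roughly $2^{nh}$ words that produce them. Fixing $r$ separate lists of hints costs $r$ times as much and may leave too few words. We need one list, of about the same length, from which every reader can extract its own hints in time.

**Lemma 6** (checksum lemma). *Let $r\ge2$, $R>0$, and $\varepsilon\in(0,1)$. For every sufficiently large $m$ there is $\delta>0$ with the following property. Suppose that $r$ orders on $[n]$ satisfy $\ell(n)\le\delta n$. Then there are families $\mathcal Q_1,\dots,\mathcal Q_r$ such that:*

1. *each $\mathcal Q_a$ consists of disjoint $m$-element subsets of $[n]$, called blocks, and covers at least $(1-\varepsilon)n$ positions;*
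2. *for any functions $c_{a,Q}:\Omega^Q\to\{0,1\}^{\lceil mR\rceil}$, where $a\in[r]$ and $Q\in\mathcal Q_a$, there is a function $W$ on $\Omega^n$, taking at most $2^{(1+\varepsilon)Rn}$ values, such that each $c_{a,Q}(x_Q)$ is determined by $W(x)$ and the letters of $x$ that precede all of $Q$ in the order $\prec_a$.*

We will add $r$ hints modulo 2, arranging that each reader knows all the summands except its own. This device comes from index coding [BK06]. A similar parity relation, solved for different sites in different directions, defines Ledrappier's field [Led78]. Placing a description of future letters in earlier ones is a block Markov technique; see, e.g., [GHN06]. The difficulty here is to schedule the sums for arbitrary orders, and the next lemma does the first step.

**Lemma 7.** *For every $Y\subseteq[n]$ and integer $s\ge1$ there are disjoint $s$-element sets $A_{a,j}\subseteq Y$, where $a\in[r]$ and $j=1,\dots,g$ for some $g\ge 0$, that cover all but at most $r^2s\,\ell(n)$ elements of $Y$ and satisfy*
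$$A_{b,j}\prec_aA_{a,j}\quad(b\ne a),\tag{1}$$
$$A_{a,j+1}\prec_aA_{a,j}.\tag{2}$$

We call $A_{a,j}$ an *$a$-part* and $(A_{1,j},\dots,A_{r,j})$ a *group*.

*Proof of Lemma 7.* Repeat the following step while at least $s$ elements of $Y$ remain. Let $A_a$ consist of the last $s$ remaining elements in the order $\prec_a$.

- If $A_1,\dots,A_r$ are pairwise disjoint, record them as the next group and remove them.
- Otherwise choose $a<b$ and one element of $A_a\cap A_b$. Discard it and charge it to the pair $(a,b)$.

Properties (1) and (2) hold by construction.

Let $i_1,\dots,i_N$ be the elements charged to $(a,b)$, in order of removal. When $i_t$ is removed, all later members of this list are still present. Hence at most $2s-2$ of them follow $i_t$ in $\prec_a$ or in $\prec_b$. Keep $i_1$ and delete the later members that follow it in either order. Then keep the next survivor and repeat. At least $N/(2s-1)$ elements are kept, and they decrease in both orders. So $N\le(2s-1)\ell(n)$.

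The number of uncovered elements is thus at most $\binom r2(2s-1)\ell(n)+s\le r^2s\,\ell(n)$. □

One application of Lemma 7 serves each position for only one reader. We iterate it so that most positions serve every reader about equally often.

*Proof of Lemma 6.* **Parameters.** For an integer $T$ put $t=T/\big(r(1+\varepsilon/2)\big)$. By the law of large numbers we can fix $T$ so that, for each $a$, the fraction of words in $[r]^T$ with fewer than $t$ occurrences of $a$ is at most $\varepsilon/3$.

Put $e=\big\lceil\lceil mR\rceil/t\big\rceil$. As $m\to\infty$ the ratio $Te/(rm)$ tends to $(1+\varepsilon/2)R$. For large $m$ we therefore have
$$\frac{Te}{rm}\le(1+\varepsilon)R.\tag{3}$$
Given such an $m$, take an integer $s\ge3r^TTm/\varepsilon$ and put $\delta=\varepsilon/(6r^{T+2}s)$.

**Classes.** Define sets $Y_w$ for words $w$ over $[r]$ of length at most $T$. The empty word gets $[n]$. If $|w|<T$, apply Lemma 7 to $Y_w$ and let $Y_{wa}$ be the union of the resulting $a$-parts.

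The sets on each level are disjoint, and $|Y_w|\le nr^{-|w|}$. Lemma 7 is applied fewer than $r^T$ times, so the sets on level $T$ cover all but $r^{T+2}s\,\ell(n)$ positions at most.

**Blocks.** Fix $a$ and a word $w\in[r]^T$ with at least $t$ occurrences of $a$. List $Y_w$ in the order $\prec_a$ and cut the list into consecutive blocks of size $m$. Fewer than $m$ elements are left over.

Each occurrence of $a$ gives a prefix $w'a$ of $w$, and $Y_w$ lies in the union of the $a$-parts of $Y_{w'}$. There are at most $n/s$ of these parts, and by (2) they do not interlace in $\prec_a$. So at most $n/s$ blocks of $Y_w$ fail to lie within a single one of them. Delete those blocks, for each occurrence of $a$.

Let $\mathcal Q_a$ consist of the surviving blocks for all such $w$. The number of positions it misses is at most
$$r^{T+2}s\,\ell(n)+\frac{\varepsilon n}3+r^Tm+r^TTm\frac ns .$$
The last term is at most $\varepsilon n/3$. Since $m\le s$ and $1\le\ell(n)\le\delta n$, the first and third terms together are at most $\varepsilon n/3$. This proves Part 1.

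**Checksums.** A block $Q\in\mathcal Q_a$ lies in $a$-parts on at least $t$ different levels. Cut the string $c_{a,Q}(x_Q)$ into pieces of at most $e$ bits and assign at most one piece to each of these parts, in a way that does not depend on $x$.

An $a$-part contains at most $s/m$ blocks of $\mathcal Q_a$. Define its *message* as the concatenation of the pieces assigned to it, padded with zeros to $\lfloor es/m\rfloor$ bits. The message depends only on the letters inside the part.

For each group take the bitwise sum modulo 2 of its $r$ messages, and let $W(x)$ be the list of these sums. Each of the $T$ levels has at most $n/(rs)$ groups. Thus $W(x)$ has a fixed length of at most $Ten/(rm)\le(1+\varepsilon)Rn$ bits, by (3).

Finally, let $Q\in\mathcal Q_a$ lie in an $a$-part $A$. By (1), all the other parts in the group of $A$ precede $Q$ in $\prec_a$. Reader $a$ can compute their messages before reaching $Q$, and can then recover the message of $A$ from $W(x)$. This yields every piece of $c_{a,Q}(x_Q)$. □

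### 5.3 Filling in the Closures

#### 5.3.1 Models

Let $\mu$ be a probability measure with finite support $F\subseteq\mathbb P_M$. For $f\in F^n$ and $x\in\Omega^n$ define the *discrepancy*
$$\Delta_\mu(f,x)=\sum_{u\in F}\sum_{\omega\in\Omega}\left|\frac{\#\{i\mid f_i=u,\ x_i=\omega\}}n-\mu(\{u\})\,u(\omega)\right| .$$

Let $(\mu_1,\dots,\mu_r)$ be a balanced tuple with finite supports $F_a$ and entropy $h$. A nonempty set $B\subseteq\Omega^n$ is an *$\varepsilon$-model* of the tuple if:

- $\log|B|\ge n(h-\varepsilon)$;
- for each $a$ there is a map $f^a:B\to F_a^n$ such that $f_i^a(x)$ depends only on the letters preceding $i$ in $\prec_a$, and $\Delta_{\mu_a}(f^a(x),x)\le\varepsilon$ for all $x\in B$.

We say that reader $a$ *announces* $f_i^a(x)$ at position $i$. The second condition gives each reader a way to predict. The next lemma shows that the first condition prevents any reader from doing much better.

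**Lemma 8.** *Let $B_n\subseteq\Omega^n$ be $\varepsilon_n$-models of the tuple for infinitely many $n$, with $\varepsilon_n\to0$, and let $X^{(n)}$ be uniform on $B_n$. Then $\mu_a(X^{(n)})\to\mu_a$ for each $a$. For every weakly mixable game, $V(\sigma_aB_n)/n\to\int H\,d\mu_a$.*

*Proof.* Fix $a$, write $X=X^{(n)}$, and put $U=f^a_J(X)$ and $\pi=\pi_J^a$. The announcement is determined by $J$ and the preceding letters, so
$$\mathbf E\big[\mathbf 1_{\{U=u\}}\pi(\omega)\big]=\Pr(U=u,\ X_J=\omega)\longrightarrow\mu_a(\{u\})\,u(\omega).$$
Also $\mathbf ES(\pi)=(\log|B_n|)/n\ge h-\varepsilon_n$.

Under any limit point of the laws of $(U,\pi)$, therefore, $U$ has law $\mu_a$, we have $\mathbf E[\pi\mid U]=U$, and $\mathbf ES(\pi)\ge h=\mathbf ES(U)$. Strict concavity of $S$ forces $\pi=U$. This proves the first claim. By Lemma 1 it also gives $\liminf V(\sigma_aB_n)/n\ge\int H\,d\mu_a$.

For the upper bound take $\eta>0$. For each $u\in F_a$ choose a finite prediction $\gamma_u$ whose expected loss under $u$ is at most $H(u)+\eta$. Predict $\gamma_u$ whenever $u$ is announced. On every word of $\sigma_aB_n$ the loss per letter is at most
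$$\int H\,d\mu_a+\eta+\varepsilon_n\max_{u,\omega}\lambda(\omega,\gamma_u).$$
Let $n\to\infty$ and then $\eta\to0$. □

#### 5.3.2 Existence of Models

We need the covering lemma of rate-distortion theory; see [EK11, Lemma 3.3]. If $\mu$ has barycentre $p$, then $S(p)-\int S\,d\mu$ is the mutual information of the joint distribution $\mu(\{u\})u(\omega)$. The lemma thus gives the following.

**Proposition 9** (covering lemma). *Let $\mu$ have finite support $F$ and barycentre $p$. Let $R>S(p)-\int S\,d\mu$ and $\varepsilon>0$. For all sufficiently large $m$ there are maps $c:\Omega^m\to\{0,1\}^{\lceil mR\rceil}$ and $d:\{0,1\}^{\lceil mR\rceil}\to F^m$ such that*
$$\mathbf E\,\Delta_\mu\big(d(c(X)),X\big)\le\varepsilon$$
*when the letters of $X$ are independent with distribution $p$.*

**Proposition 10.** *For every finitely supported balanced tuple and every $\varepsilon'>0$ there is $\delta>0$ such that any $r$ orders on $[n]$ with $\ell(n)\le\delta n$ admit an $\varepsilon'$-model of the tuple.*

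*Proof.* Let the tuple have barycentre $p$ and entropy $h$. Take $\varepsilon\in(0,1)$ and put $R=S(p)-h+\varepsilon$. Choose $m$ large enough for Lemma 6 and for Proposition 9 applied to each $\mu_a$. The latter gives maps $c_a,d_a$. Apply Lemma 6, using $c_a$ on every block of $\mathcal Q_a$. Since $n\ge1/\delta$, we may assume that $n$ is large by decreasing $\delta$.

Define $f^a(x)$ to be $d_a(c_a(x_Q))$ on each block $Q\in\mathcal Q_a$, and a fixed element of $F_a$ elsewhere. Let the letters of $X\in\Omega^n$ be independent with distribution $p$. By the triangle inequality the blocks contribute at most $\varepsilon$ to the expected discrepancy, and the uncovered positions contribute at most $2\varepsilon$. By Markov's inequality, with probability at least $1/2$ we have
$$\sum_a\Delta_{\mu_a}(f^a(X),X)\le6r\varepsilon.\tag{4}$$

By the law of large numbers, with probability at least $3/4$ the word drawn has probability at most $2^{-n(S(p)-\varepsilon)}$. Hence at least $2^{n(S(p)-\varepsilon)-2}$ words satisfy (4). Let $B$ be a largest set of such words on which $W$ is constant. Then
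$$\log|B|\ge n(S(p)-\varepsilon)-2-(1+\varepsilon)Rn\ge n\big(h-(3+\log M)\varepsilon\big)-2 .$$
Since $W$ is constant on $B$, the value $f_i^a(x)$ for $x\in B$ is determined by the letters preceding $i$ in $\prec_a$. So $B$ is an $\varepsilon'$-model if $\varepsilon$ and $\delta$ are small enough. □

#### 5.3.3 From Models to Languages

**Lemma 11.** *Let $\mathcal N$ be an infinite set of lengths. Suppose that for every $\varepsilon>0$ every finitely supported balanced tuple has $\varepsilon$-models for all sufficiently large $n\in\mathcal N$. Then the rearrangements are decoupled.*

*Proof.* Let $z\in\mathcal H$. Letting $\varepsilon$ tend to zero slowly and using Lemma 8, we obtain sets $B_n(z)\subseteq\Omega^n$, $n\in\mathcal N$, with $v(B_n(z))\to z$.

A point $y\in\mathcal U$ is a maximum of points $z_1,\dots,z_{Kr}\in\mathcal H$. Put $B'_n(y)=\bigcup_jB_n(z_j)$. Lemma 1 gives $v(B'_n(y))\to y$, so the language $\bigcup_{n\in\mathcal N}B'_n(y)$ has upper tuple $y$.

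A point of the $\le$-closure is a minimum of points $y_1,\dots,y_{Kr}\in\mathcal U$. Split $\mathcal N$ into $Kr$ infinite sets and use $B'_n(y_j)$ on the $j$th set. The resulting language has this minimum as its lower tuple.

The opposite inclusions were proved in Section 5.1. □

For separated rearrangements, choose $\mathcal N$ along which $\ell(n)/n\to0$. Proposition 10 and Lemma 11 give Part 2 of Theorem 2.

### 5.4 Long Common Subsequences

A common subsequence lets us build a third order. A reader following it never knows more than a specified one of the two original readers, and on the subsequence knows no more than either.

**Lemma 12.** *Let $X^{(n)}$ be random words of lengths $n\to\infty$. Suppose that $\mu_a(X^{(n)})\to\nu_a$ for $a=1,2$, and that $\ell_{12}(n)/n\to\beta$. Then there are jointly distributed $\pi^1,\pi^2,\pi^*\in\mathbb P_M$ and $\tau\in\{0,1,2\}$ such that:*

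1. *$\pi^a$ has law $\nu_a$, and $\Pr(\tau=0)=\beta$;*
2. *$\mathbf E[\pi^a\mid\pi^*,\tau]=\pi^*$ on the event $\tau\in\{0,a\}$;*
3. *$\mathbf E[\pi^1\mid\tau]=\mathbf E[\pi^2\mid\tau]$;*
4. *$\mathbf ES(\pi^*)=\mathbf ES(\pi^1)=\mathbf ES(\pi^2)$.*

*Proof.* Fix $n$ and a longest common subsequence $i_1,\dots,i_l$. Give its elements type 0. For any other position $j$, let $k_a(j)$ be the number of elements of the subsequence preceding $j$ in $\prec_a$. Put $j$ in *layer* $\max(k_1(j),k_2(j))$. Give it type 1 if $k_1(j)\ge k_2(j)$, and type 2 otherwise.

Let $\prec_*$ list layer 0, then $i_1$, then layer 1, then $i_2$, and so on. Within a layer it lists first the positions of type 2 in the order $\prec_2$, and then those of type 1 in the order $\prec_1$. We claim that
$$j'\prec_*j\ \text{ and }\ j\text{ has type }0\text{ or }a\quad\Longrightarrow\quad j'\prec_aj.\tag{5}$$

Everything listed before $i_k$ precedes $i_k$ in both original orders, which proves (5) for type 0. A position of type $a$ in layer $k\ge1$ follows $i_k$ in $\prec_a$. So it only remains to compare positions of different types within one layer $k$. If $j'$ has type 2 and $j$ has type 1, then $k_1(j')<k=k_1(j)$, whence $j'\prec_1j$. This proves (5).

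Let $\pi^1,\pi^2,\pi^*$ be the forecasts at a uniformly random position $J$ in the three orders, and let $\tau$ be the type of $J$. By (5) and the tower property,
$$\mathbf E\big[(\pi^a-\pi^*)\,g(\pi^*)\,\mathbf 1_{\{\tau=t\}}\big]=0$$
for $t\in\{0,a\}$ and every continuous $g$. For every $t$ we have $\mathbf E[(\pi^1-\pi^2)\mathbf 1_{\{\tau=t\}}]=0$, because each forecast at a position averages to the distribution of the letter there. Property 4 is the chain rule.

All these identities involve expectations of continuous functions on a compact space. They pass to any limit point of the joint laws. □

The next lemma turns an assumption about complexities into one about forecast laws.

**Lemma 13.** *Let $\sigma_1,\dots,\sigma_r$ be decoupled. Take a balanced tuple with finite supports $F_a$, uniform barycentre, and entropy $h$, and let $C_a$ be the convex hull of $F_a$. Then there are random words, of lengths tending to infinity, whose forecast laws converge to measures $\nu_a$ with $\nu_a(C_a)=1$ and $\int S\,d\nu_a=h$.*

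*Proof.* Let $\mathfrak G_a$ be the logarithmic game with predictions restricted to $C_a$. The set $C_a$ is convex and contains the uniform distribution, so this is a weakly mixable game. Its entropy satisfies $H_a\ge S$, with equality exactly on $C_a$.

Apply decoupling to these $r$ games and the unrestricted logarithmic game. We obtain a language $L$ with
$$\overline{\mathrm{AC}}_a(\sigma_aL)=h\quad\text{for all }a,\qquad \limsup_n\frac{\log|L_n|}n=h .$$
Let $X^{(n)}$ be uniform on $L_n$. Pass to lengths along which $(\log|L_n|)/n\to h$ and the forecast laws converge to some $\nu_a$. Then $\int S\,d\nu_a=h$, while $\int H_a\,d\nu_a\le h$ by Lemma 1. Hence $H_a=S$ almost everywhere with respect to $\nu_a$. □

We can now prove Part 3 of Theorem 2. Let $M\ge3$ and fix $h$ strictly between $\log(M-1)$ and $\log M$. Every ray from the centre of $\mathbb P_M$ meets the level set $\{S=h\}$, so this set is infinite. Choose in it $r$ distinct orbits $F_1,\dots,F_r$ under cyclic shifts of the coordinates. The uniform measures on these orbits form a balanced tuple with uniform barycentre.

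Apply Lemma 13. By strict concavity $S\ge h$ on $C_a$, with equality only on $F_a$. Hence $\nu_a(F_a)=1$. Pass to a subsequence of lengths along which all the ratios $\ell_{ab}(n)/n$ converge.

Apply Lemma 12 to any two readers, say 1 and 2. We have $S(\pi^1)=S(\pi^2)=h$ almost surely, so Property 2 and Jensen's inequality give $S(\pi^*)\ge h$. Property 4 forces equality. By strict concavity, $\pi^1=\pi^*=\pi^2$ almost surely on the event $\tau=0$. But $F_1$ and $F_2$ are disjoint, so $\beta=0$.

This holds for all pairs of readers along the same lengths. The rearrangements are therefore separated, and Theorem 2 is proved. □

### 5.5 The Binary Alphabet

#### 5.5.1 The Upper Bound

Put $s=S(1/3)$. The measures $\frac14\delta_0+\frac34\delta_{2/3}$ and $\frac34\delta_{1/3}+\frac14\delta_1$ form a balanced pair with barycentre $1/2$ and entropy $3s/4$. Apply Lemma 13, pass to a subsequence along which $\ell(n)/n\to\beta$, and apply Lemma 12. We have $\pi^1\le2/3$ and $\pi^2\ge1/3$ almost surely.

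On the event $\tau=0$, Property 2 gives $\pi^*\in[1/3,2/3]$, so $S(\pi^*)\ge s$.

On the event $\tau=1$ it gives $\pi^*\le2/3$, so $S(\pi^*)\ge\frac32s\,\pi^*$ by concavity. By Properties 2 and 3, the mean of $\pi^*$ on this event equals that of $\pi^2$ and is at least $1/3$. So the mean of $S(\pi^*)$ there is at least $s/2$. The event $\tau=2$ is symmetric.

Property 4 now yields $3s/4\ge\beta s+(1-\beta)s/2$, that is, $\beta\le1/2$.

#### 5.5.2 A Pair Attaining the Bound

Divide $[n]$ into a left quarter, a middle half, and a right quarter. Reader 1 goes from left to right. Reader 2 reads the right quarter backwards, then the middle half forwards, then the left quarter backwards. Two positions are read in the same order exactly when both lie in the middle half. Hence $\ell(n)/n\to1/2$.

By Lemma 11 it suffices to construct models of every finitely supported balanced pair for all large $n$. Sizes below are understood up to bounded rounding errors.

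**Reduction to two atoms.** Call a balanced pair *crossing* if each measure has two atoms and the four atoms alternate along $[0,1]$. We claim that every finitely supported balanced pair is a convex combination of crossing pairs and pairs $(\delta_u,\delta_u)$.

After removing the common part of the two measures, we may assume that their supports are disjoint. The balanced pairs carried by these supports form a polytope defined by nonnegativity and four linear equations. So a vertex $(\mu_1,\mu_2)$ has at most four atoms in total.

The nonzero signed measure $\mu_1-\mu_2$ annihilates the functions $1$, $u$, and $S(u)$. Given at most two points of $(0,1)$, strict concavity provides a linear combination of these functions that changes sign at those points and vanishes nowhere else. The atoms of $\mu_1-\mu_2$ must therefore change sign at least three times. So the vertex is crossing, which proves the claim.

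To model a convex combination, split each of the three segments in the proportions of the combination and take the product of models on the resulting sets of positions. On each such set the two orders have the same form as before. A pair $(\delta_u,\delta_u)$ is modelled by the words in which the frequency of 1 is close to $u$. It remains to treat crossing pairs.

**Crossing pairs.** Let the pair have entropy $h$. Let $u_1$ and $u_2$ be the two middle atoms, with $u_a$ belonging to $\mu_a$. The common barycentre is $wu_2+(1-w)u_1$ for some $w\in(0,1)$.

Let $\kappa_1$ be the probability measure on the support of $\mu_1$ with barycentre $u_2$, and let $\kappa_2$ be the one on the support of $\mu_2$ with barycentre $u_1$. A probability measure on two given points is determined by its barycentre, so
$$\mu_1=w\kappa_1+(1-w)\delta_{u_1},\qquad\mu_2=w\delta_{u_2}+(1-w)\kappa_2.\tag{6}$$
Put $R=wS(u_2)+(1-w)S(u_1)-h$. By (6),
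$$R=w\Big(S(u_2)-\int S\,d\kappa_1\Big)=(1-w)\Big(S(u_1)-\int S\,d\kappa_2\Big).\tag{7}$$

Let $\rho=w/(1-w)$. Since $\rho/4+1/(4\rho)\ge1/2$, we can split the middle half into sets $P_1$ and $Q_2$ with $|P_1|\le\rho n/4$ and $|Q_2|\le n/(4\rho)$. Choose $Q_1$ in the left quarter with $|Q_1|=|P_1|/\rho$, and $P_2$ in the right quarter with $|P_2|=\rho|Q_2|$. Split the remaining positions into an initial part $Q_3$ and a final part $P_3$ with $|P_3|=\rho|Q_3|$. For $j=1,2,3$ we then have
$$|P_j|=\rho|Q_j|,\qquad Q_j\prec_1P_j,\qquad P_j\prec_2Q_j .$$

Draw the letters independently, from $u_2$ on the sets $P_j$ and from $u_1$ on the sets $Q_j$. Fix $\varepsilon>0$. Apply Proposition 9 with $\kappa_1$ to each $P_j$ as a single block, and with $\kappa_2$ to each $Q_j$. Pairs with fewer than $\sqrt n$ positions may be ignored. By (7), for large $n$ both descriptions fit into $(R+\varepsilon)(|P_j|+|Q_j|)$ bits. Pad them to equal length and let $W$ list their sums modulo 2. It has at most $(R+\varepsilon)n$ bits.

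Given $W$, reader 1 learns the description of $P_j$ from $Q_j$. It announces $u_1$ on $Q_j$ and the decoded word on $P_j$. Likewise reader 2 announces $u_2$ on $P_j$ and the decoded word on $Q_j$. By (6), both expected discrepancies are at most $\varepsilon+o(1)$.

With probability tending to 1, the word drawn has probability at most $2^{-n(h+R-\varepsilon)}$. The counting in the proof of Proposition 10 now gives a set of at least $2^{n(h-2\varepsilon)-2}$ words on which $W$ is constant and both discrepancies are at most $5\varepsilon$. For large $n$ this is a $5\varepsilon$-model. Theorem 3 is proved. □

## 6 Stationary Random Fields

Let $\prec$ be a translation-invariant linear order on $\mathbb Z^d$, and let $X$ be a stationary field with values in $\Omega$. Its *forecast law* for $\prec$ is the law of the conditional distribution of $X_0$ given all $X_i$ with $i\prec0$. For $d=1$ the two possible orders correspond to prediction from the past and from the future. For $d=2$ the orders include the eight raster scans.

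**Corollary 14.** *Let $\prec_1,\dots,\prec_r$ be distinct translation-invariant linear orders on $\mathbb Z^d$. The tuples of forecast laws of stationary ergodic fields form a dense subset of the set of balanced tuples.*

*Proof.* The barycentre of each forecast law is the distribution of $X_0$. By the chain rule on large cubes and martingale convergence, the integral of $S$ against each forecast law is the entropy per site. So these tuples are balanced.

Conversely, take a finitely supported balanced tuple. For $a\ne b$ there is a vector $e$ with $0\prec_ae$ and $e\prec_b0$. A set on which the two orders agree meets each coset of $\mathbb Ze$ at most once. On a cube of side $N$ their common subsequences therefore have length $O(N^{d-1})$. By Proposition 10 and Lemma 8, there are random patterns on large cubes whose forecast laws are as close to the tuple as we wish.

Tile $\mathbb Z^d$ with independent copies of such a pattern, and shift the tiling by an independent uniform $\Theta\in(\mathbb Z/N\mathbb Z)^d$. The resulting field is stationary and ergodic. Since the tiles are independent, a reader who knows $\Theta$ has the same forecast law as on the pattern.

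Knowledge of $\Theta$ does not affect the forecasts. Indeed, by stationarity the conditional entropy of $\Theta$ given $(X_i)_{i\prec_aj}$ does not depend on $j$. The conditional entropy given $(X_i)_{i\preceq_a0}$ lies between two of these values, and so equals them. Thus $\Theta$ and $X_0$ are conditionally independent given $(X_i)_{i\prec_a0}$. □

## Appendix A. Proof of Lemma 1

**Part 1.** We may assume that the order is left to right. For any strategy, the expected loss at position $i$ is at least $\mathbf EH(\pi_i)$. This gives $V(B)\ge n\int H\,d\mu(X)$ for every $X$ in $B$.

Let $Z\subseteq\mathbb R^B$ consist of the vectors that dominate $(\mathrm{Loss}_{\mathfrak A}(x))_{x\in B}$ for some strategy making only finite predictions. Weak mixability, applied after each prefix, shows that $Z$ is convex. It is disjoint from the open convex set of vectors whose coordinates are all less than $V(B)$.

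A separating hyperplane gives a distribution on $B$ under which each such strategy has expected loss at least $V(B)$. If $X$ has this distribution, the infimum of these expected losses is $n\int H\,d\mu(X)$. This proves the reverse inequality.

**Parts 2 and 3.** Fix $\varepsilon>0$. By [KVV14, Lemma 57] there is a finite set of finite predictions such that any prediction can be replaced by one of them at an extra loss of at most $\varepsilon/2$ on every outcome. Let $C>0$ bound their losses.

Take at most countably many strategies $\mathfrak A_j$, with positive weights $q_j$ of sum at most 1, and make this replacement in each. Run exponential weights with initial weights $q_j$ and learning rate $\eta=4\varepsilon/C^2$. At every step, weak mixability supplies a prediction whose losses are at most the weighted average of the strategies' losses. The usual analysis [CBL06, proof of Theorem 2.2] bounds the regret to strategy $j$ by $\eta^{-1}\ln(1/q_j)+\eta C^2|x|/8$. The resulting strategy satisfies
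$$\mathrm{Loss}_{\mathfrak A}(x)\le\mathrm{Loss}_{\mathfrak A_j}(x)+\varepsilon|x|+\eta^{-1}\ln(1/q_j)$$
for all $j$ and $x$.

For Part 2, let $\mathfrak A_n$ come within 1 of $V(L_n)$, and put $q_n=1/(n(n+1))$. For Part 3, let $\mathfrak A_j$ come within 1 of $V(B_j)$, and put $q_j=1/D$. Since $\varepsilon$ is arbitrary, the upper bounds follow. The lower bounds are immediate from the definitions. □

## Appendix B. Orders with the Same Complexities

We prove Proposition 5.

Suppose that $\ell(n)/n\to1$. In Lemma 12 we then have $\tau=0$ almost surely. Properties 2 and 4 and strict concavity give $\pi^1=\pi^*=\pi^2$. So every limit of pairs of forecast laws has $\nu_1=\nu_2$. By compactness,
$$\int H\,d\mu_1(X)-\int H\,d\mu_2(X)\to0$$
uniformly over random words $X$ of length $n$. Lemma 1 shows that the complexities coincide.

Suppose instead that $\ell(n)\le(1-2\alpha)n$ for some $\alpha>0$ and infinitely many $n$. Take a maximal family of disjoint pairs of positions that the two readers meet in opposite orders. The orders agree on the remaining positions, so there are at least $\alpha n$ pairs. Keep $\lfloor\alpha n\rfloor$ of them.

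For these $n$, let $L_n$ consist of the words that show reader 1 one of $00,01,11$ on each kept pair and have 0 elsewhere. Reader 2 sees one of $00,10,11$ on each pair.

Consider the weakly mixable game with $\Gamma=[0,1]$, $\lambda(0,\gamma)=\gamma$, and $\lambda(\omega,\gamma)=2(1-\gamma)$ for $\omega\ne0$. A known letter has value 0, and the set $\{0,1\}$ has value $2/3$. Hence
$$V(\{00,01,11\})=\min_\gamma\max\big(\gamma+\tfrac23,\ 2-2\gamma\big)=\tfrac{10}9,$$
$$V(\{00,10,11\})=\min_\gamma\max\big(\gamma,\ \tfrac83-2\gamma\big)=\tfrac89 .$$

Values add over the pairs. For the upper bound, predict each pair separately. For the lower bound, take independent maximisers in Part 1 of Lemma 1. Thus $\sigma_1L$ has complexity $10\alpha/9$ and $\sigma_2L$ has complexity $8\alpha/9$. □

## References

[BK06] Y. Birk and T. Kol. Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients. *IEEE Transactions on Information Theory*, 52(6):2825–2830, 2006.

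[BKM97] S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 29:45–63, 1997.

[CBL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[CMW07] A. Cohen, N. Merhav, and T. Weissman. Scanning and sequential decision making for multidimensional data, Part I: The noiseless case. *IEEE Transactions on Information Theory*, 53(9):3001–3020, 2007.

[EK11] A. El Gamal and Y.-H. Kim. *Network Information Theory.* Cambridge University Press, 2011.

[FL05] L. Fortnow and J. H. Lutz. Prediction and dimension. *Journal of Computer and System Sciences*, 70(4):570–589, 2005.

[FQJ+26] M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, and A. G. Wilson. From entropy to epiplexity: Rethinking information for computationally bounded intelligence. arXiv:2601.03220, 2026.

[GHN06] O. Gossner, P. Hernández, and A. Neyman. Optimal use of communication resources. *Econometrica*, 74(6):1603–1636, 2006.

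[KV08] Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, 74(8):1228–1244, 2008.

[KVV14] Y. Kalnishkan, M. V. Vyugin, and V. Vovk. Generalised entropies and asymptotic complexities of languages. *Information and Computation*, 237:101–141, 2014. Statement numbers refer to the version of January 7, 2014.

[Led78] F. Ledrappier. Un champ markovien peut être d'entropie nulle et mélangeant. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 287:561–563, 1978.

[MW03] N. Merhav and T. Weissman. Scanning and prediction in multidimensional data arrays. *IEEE Transactions on Information Theory*, 49(1):65–82, 2003.
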